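# Consensus in AsyncMesh: A Short Proof for Delayed Sparse Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

AsyncMesh averages a random subset of the weights of several model replicas, and corrects the delayed average with an exponential moving average (EMA) of each replica's recent progress. Its main theorem states that the replicas reach consensus in mean square. We give a short, elementary proof: the disagreement between two replicas is asymptotically negligible relative to one plus its own running maximum, and therefore vanishes. The argument treats sparsity and delay together, and needs none of the original hypotheses on the expected staleness or its drift. It uses a vanishing learning rate, which we show is necessary for sparse averaging with persistent gradient noise. For full averaging, we also treat learning rates that do not vanish.

## 1 Introduction

Data parallel training over slow links becomes cheaper when replicas exchange few weights and keep computing while the exchange is in progress. AsyncMesh, due to Ajanthan et al. [1], does both. Since the average is stale on arrival, each replica adds its own EMA estimate of the progress made in the meantime. These estimates differ, so even freshly averaged coordinates disagree, and consensus requires a proof.

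The analysis in [1] has two parts. The first treats sparse averaging without delay. The second, which gives the main theorem, argues that every EMA tracks a common time-varying expectation. Each part expands a squared error and bounds the cross terms, and the second also needs assumptions on how fast the tracked expectation drifts.

We avoid the tracking problem by *subtracting one replica from another*. The stale average cancels, and no target remains to be tracked. The triangle inequality, convexity and one elementary lemma on sequences then finish the proof.

This paper contributes the following:

- A single short proof of **both consensus theorems of [1]**, with no assumption on the expected staleness. The entire proof is Appendix A, and it invokes no outside result.
- A separate account of the learning rate, which the main theorem of [1] leaves unspecified. Some condition on it is unavoidable, and ours is *necessary* whenever the averaging is sparse and the noise persists.

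## 2 Preliminaries

We fix the setting, and then recall the algorithm and the guarantees of [1]. Like the proofs there, ours concern the data parallel axis.

### 2.1 Problem Setup: Replicas and Consensus

Write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. There are $m\ge2$ replicas with weights $w_i^t\in\mathbb R^N$, and the loss $f$ has an $L$-Lipschitz gradient. Replica $i$ computes the stochastic gradient $g_i^t=\nabla f(w_i^t)+\zeta_i^t$. Given the history through step $t$, the noise $\zeta_i^t$ has mean zero and second moment at most $\sigma^2$.

With $\bar w^t=\frac1m\sum_i w_i^t$, the consensus error is

$$
|\Delta^t|^2:=\sum_i|w_i^t-\bar w^t|^2=\frac1m\sum_{i<j}|w_i^t-w_j^t|^2 . \tag{1}
$$

*Consensus* means that $\mathbb E|\Delta^t|^2\to0$.

### 2.2 Delayed Sparse Averaging with EMA Correction

Fix a delay $\tau\ge0$, learning rates $\eta_t>0$ and EMA coefficients $\lambda_t\in(0,1)$. Let $S_t$ be the diagonal $0/1$ mask of the coordinates whose average arrives at step $t$ (the subset $\mathcal S^{t-\tau}$ in [1]). For $t\ge1$, the updates are

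$$
\begin{aligned}
\hat w_i^t&=w_i^{t-1}-\eta_{t-1}\,g_i^{t-1}, &&\text{local step},\\
d_i^t&=d_i^{t-1}+\lambda_tS_t\big(\hat w_i^t-\hat w_i^{t-\tau}-d_i^{t-1}\big), &&\text{EMA},\\
w_i^t&=S_t\Big(\tfrac1m\textstyle\sum_k\hat w_k^{t-\tau}+d_i^t\Big)+(I-S_t)\,\hat w_i^t, &&\text{merge}.
\end{aligned}\tag{2}
$$

Each mask selects each coordinate with probability $p\in(0,1]$. The masks are independent of one another, of the minibatches and of the initial data. The initial data $w_i^0$, $d_i^0$ and $\hat w_i^s$ for $-\tau<s\le0$ may be any square-integrable vectors, so the rule used before the first average arrives does not matter.

If $\tau=0$ and $d_i^0=0$, then $d_i^t=0$ for all $t$, and Eq. (2) is synchronous sparse averaging (SPARTA).

### 2.3 Existing Guarantees

For SPARTA, [1, Thm. 1] gives consensus for suitable learning rates. The rates chosen in its proof satisfy $\sum_t\eta_t^2<\infty$.

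The main theorem, [1, Thm. 2], concerns Eq. (2) in a homogeneous setup, meaning a common initialization, common hyperparameters and i.i.d. data. Put $D^t=\mathbb E[\hat w_i^t-\hat w_i^{t-\tau}]$ and $\alpha_t=D^t-D^{t-1}$. The theorem asserts consensus when

$$
\sup_t|D^t|<\infty,\quad \alpha_t\to0,\quad \sum_t\frac{|\alpha_t|^2}{\lambda_t}<\infty,\quad \sum_t\lambda_t=\infty,\quad \sum_t\lambda_t^2<\infty. \tag{3}
$$

Its statement does not repeat the assumptions on the loss and the local optimizer. We read it under those of [1, Thm. 1], and of the learning rate conditions we keep only $\eta_t\to0$. Sec. 3.3 shows that the statement is false if the learning rate is left unrestricted.

## 3 Our Proof: Comparing Two Replicas

### 3.1 Separating Sparsity from Delay

Fix replicas $i$ and $j$. Let $x_t$, $y_t$ and $e_t$ be the differences between their values of $w^t$, $\hat w^t$ and $d^t$, respectively. The key observation is that the residual $r_t=x_t-e_t$ satisfies

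$$
r_t=(I-S_t)\big(r_{t-1}-\eta_{t-1}(g_i^{t-1}-g_j^{t-1})\big).
$$

This has the form of the error recursion for *synchronous* sparse averaging, so the masks contract $r_t$. Intuitively, $y_t$ then stays close to $e_{t-1}$, which moves slowly because $\lambda_t\to0$. Hence the input $y_t-y_{t-\tau}$ of the EMA $e_t$ is small, and so is $e_t$ itself.

### 3.2 Consensus via the Running Maximum

To make this rigorous without assuming that the iterates are bounded, we measure "small" against the largest disagreement seen so far.

**Theorem 1 (Delayed sparse averaging reaches consensus).** *For any $p\in(0,1]$ and $\tau\ge0$, if $\eta_t\to0$, $\lambda_t\to0$ and $\sum_t\lambda_t=\infty$, then the updates in Eq. (2) satisfy $\mathbb E|\Delta^t|^2\to0$.*

*Proof outline.* Let $M_t=1+\max_{s\le t}(\|r_s\|+\|e_s\|)$. We show in turn that $\|r_t\|$, $\|y_t-y_{t-\tau}\|$ and $\|e_t\|$ are $o(M_t)$. This forces $M_t$ to be bounded, so all three tend to zero. Appendix A contains the full proof.

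Since $\sum_t\lambda_t^2<\infty$ implies $\lambda_t\to0$, Theorem 1 gives [1, Thm. 2] without the first three conditions in Eq. (3) and without a common initialization. The case $\tau=0$, $d_i^0=0$ gives [1, Thm. 1].

The proof also avoids two difficulties in the original argument. First, the calculation for [1, Thm. 2] merges every coordinate, and the extension to $p<1$ is only remarked upon. Second, it treats $\xi_i^t=\hat w_i^t-\hat w_i^{t-\tau}-D^t$ as centered given the previous EMA error. This fails in general, because the two share earlier gradient noise (Appendix B.3).

### 3.3 Varying the Learning Rate

The next two results are not used to prove Theorem 1. They examine its assumption that $\eta_t\to0$.

**Theorem 2 (The learning rate must be restricted).**

*(a) If $p<1$ and $\inf_t\|\zeta_i^t-\zeta_j^t\|>0$ for some pair $i,j$, then consensus implies $\eta_t\to0$.*

*(b) For every $p\in(0,1]$, there is a homogeneous instance with bounded learning rates that satisfies Eq. (3) and does not reach consensus.*

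*Proof outline.* Unselected coordinates keep the noise of the last step, which gives (a). For (b), we use a quadratic loss with alternating schedules. See Appendix B.1.

Thus, with persistent noise, only full averaging leaves room for a learning rate that does not vanish. The same technique applies there.

**Theorem 3 (Full averaging tolerates constant learning rates).** *Let $p=1$, $\sup_t\eta_t<\infty$, $\sum_t\lambda_t=\infty$ and $\sum_t\lambda_t^2<\infty$. Consensus holds if either (a) $\lambda_t$ is eventually nonincreasing, or (b) $L\limsup_t\eta_t<1/2$.*

*Proof outline.* For (a), we sum the EMA input by parts. For (b), we first subtract the EMA of the gradient noise. See Appendix B.2.

We do not classify the remaining schedules for $p=1$. By Theorem 2(b), some of them fail.

## 4 Related Work

**Sparse and Delayed Averaging.** The algorithm and the consensus statements are due to Ajanthan et al. [1], whose argument is the only earlier one we know for this update. They also use the contraction by $1-p$ under a random mask. Lee et al. [2] analyze partial averaging without delay. Maziane et al. [3] prove stationarity rates for a round-based delayed sparse scheme, assuming bounded second moments of the gradients. Their correction, like that of Agora [4], is the raw local displacement. This corresponds to $\lambda_t=1$ and lies outside Eq. (3). Working with pairwise differences of replicas is standard; see, e.g., [5].

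**Stability of Stochastic Approximation.** Our tools are classical. Proving boundedness by comparing iterates with their running maximum follows Tsitsiklis [6], as does subtracting the averaged noise in Theorem 3(b). A related rescaling underlies the method of Borkar and Meyn [7]. That a delay contributes an error of the order of the step size is a standard observation in asynchronous stochastic approximation [8]. Lemma 1 below is a weighted form of a textbook lemma on sequences [9]. What we add is the splitting $x_t=r_t+e_t$, which lets these ideas apply directly to the mean-square norms in Eq. (2).

## 5 Conclusion

We proved both consensus theorems for AsyncMesh by one elementary argument on pairs of replicas. Agreement between replicas does not require any estimate of how well the EMA predicts the staleness. Whether the averaged model approaches a stationary point of $f$ is a separate question, which we have not addressed.

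## References

[1] T. Ajanthan, S. Ramasinghe, G. Avraham, H. Mohaghegh Dolatabadi, C. P. Hewa Koneputugodage, V. Shevchenko, Y. Zuo and A. Long. AsyncMesh: Fully asynchronous optimization for data and pipeline parallelism. arXiv:2601.22442, 2026.

[2] S. Lee, A. K. Sahu, C. He and S. Avestimehr. Partial model averaging in federated learning: Performance guarantees and benefits. arXiv:2201.03789, 2022.

[3] Y. Maziane, A. Mahran, A. Maranjyan and P. Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

[4] G. Avraham et al. Agora: Collective and permissionless internet-scale pretraining of large language models. arXiv:2607.13332, 2026.

[5] C. Hewa Koneputugodage et al. Factored Gossip DiLoCo: Reducing blocking communication in DiLoCo. ICML, 2026. arXiv:2606.22768.

[6] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16:185–202, 1994.

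[7] V. S. Borkar and S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.* 38(2):447–469, 2000.

[8] V. S. Borkar. Asynchronous stochastic approximations. *SIAM J. Control Optim.* 36(3):840–851, 1998.

[9] B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

## Appendix A: The Complete Proof

### A.1 Setup and Notation

Fix $i\ne j$ and put

$$
x_t=w_i^t-w_j^t,\quad y_t=\hat w_i^t-\hat w_j^t,\quad e_t=d_i^t-d_j^t,\quad r_t=x_t-e_t,\quad u_t=y_t-x_{t-1}.
$$

By Eq. (1), it suffices to show that $\|x_t\|\to0$.

Subtract the updates of the two replicas. On selected coordinates $x_t=e_t$. On the others, $x_t=y_t$ and $e_t=e_{t-1}$. Since $y_t-e_{t-1}=r_{t-1}+u_t$, we obtain

$$
r_t=(I-S_t)(r_{t-1}+u_t),\qquad e_t=e_{t-1}+\lambda_tS_t\,(y_t-y_{t-\tau}-e_{t-1}). \tag{4}
$$

As $u_t=-\eta_{t-1}(g_i^{t-1}-g_j^{t-1})$, smoothness and the variance bound give

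$$
\|u_t\|\le\eta_{t-1}\big(L\|x_{t-1}\|+2\sigma\big). \tag{5}
$$

By induction, all these vectors have finite norm. Eq. (5) is our only use of the gradient assumptions. It also holds without smoothness, with $L=0$, if the stochastic gradients have second moments at most $\sigma^2$.

The mask $S_t$ is drawn at step $t-\tau$, but it affects no iterate before step $t$. It is therefore independent of $(r_{t-1},e_{t-1},u_t,y_t,y_{t-\tau})$. For any vectors $v,v'$ determined by these, summing over coordinates gives

$$
\|S_tv+(I-S_t)v'\|^2=p\|v\|^2+(1-p)\|v'\|^2. \tag{6}
$$

### A.2 Delayed Sparse Averaging Reaches Consensus

**Lemma 1.** *Let $a_t,b_t\ge0$ satisfy $a_t\le(1-\gamma_t)a_{t-1}+\gamma_tb_t$ for large $t$, where $\gamma_t\in[0,1]$ and $\sum_t\gamma_t=\infty$. Then, for any nondecreasing weights $W_t\ge1$,*

$$\limsup_t a_t/W_t\le\limsup_t b_t/W_t .$$

*Proof.* Let $c>\limsup_t b_t/W_t$. For all $t$ beyond some $T$, we have $b_t\le cW_t$, and so

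$$
a_t-cW_t\le(1-\gamma_t)(a_{t-1}-cW_{t-1}).
$$

Iterating gives $a_t-cW_t\le a_T\prod_{s=T+1}^t(1-\gamma_s)\to0$. ∎

**Theorem 1 (restated).** *If $\eta_t\to0$, $\lambda_t\to0$ and $\sum_t\lambda_t=\infty$, then $\mathbb E|\Delta^t|^2\to0$.*

*Proof.* Let

$$M_t=1+\max_{0\le s\le t}\big(\|r_s\|+\|e_s\|\big).$$

Since $M_t$ is nondecreasing, a sequence that is $o(M_t)$ or $O(M_t)$ remains so when delayed by a fixed number of steps.

*Step 1: the residual.* By Eq. (5) and $\eta_t\to0$, we have $\|u_t\|=o(M_t)$. By Eqs. (4) and (6),

$$
\|r_t\|=\sqrt{1-p}\;\|r_{t-1}+u_t\|\le\sqrt{1-p}\;\|r_{t-1}\|+o(M_t).
$$

Lemma 1 with $\gamma_t=1-\sqrt{1-p}$ and $W_t=M_t$ gives $\|r_t\|=o(M_t)$.

*Step 2: the EMA input.* By Step 1, $\|y_t-e_{t-1}\|=\|r_{t-1}+u_t\|=o(M_t)$. In particular $\|y_t\|=O(M_t)$, so Eq. (4) gives $\|e_t-e_{t-1}\|=O(\lambda_tM_t)=o(M_t)$. Therefore

$$
\|y_t-y_{t-\tau}\|\le\|y_t-e_{t-1}\|+\sum_{k=1}^{\tau}\|e_{t-k}-e_{t-k-1}\|+\|e_{t-\tau-1}-y_{t-\tau}\|=o(M_t).
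$$

*Step 3: the EMA.* By Eqs. (4) and (6) and convexity,

$$
\begin{aligned}
\|e_t\|^2&=(1-p)\|e_{t-1}\|^2+p\,\big\|(1-\lambda_t)e_{t-1}+\lambda_t(y_t-y_{t-\tau})\big\|^2\\
&\le(1-p\lambda_t)\|e_{t-1}\|^2+p\lambda_t\|y_t-y_{t-\tau}\|^2 .
\end{aligned}
$$

Step 2 and Lemma 1, with $\gamma_t=p\lambda_t$ and $W_t=M_t^2$, give $\|e_t\|=o(M_t)$.

*Step 4: the running maximum.* Choose $T$ such that $\|r_s\|+\|e_s\|\le M_s/2$ for all $s>T$. Then $M_t\le M_T+M_t/2$ for $t\ge T$, so $M_t\le2M_T$. Hence

$$\|x_t\|\le\|r_t\|+\|e_t\|=o(M_t)=o(1).\qquad∎$$

## Appendix B: Other Learning Rates

We keep the notation of Appendix A and split $u_t=h_t+\nu_t$, where

$$
\nu_t=-\eta_{t-1}(\zeta_i^{t-1}-\zeta_j^{t-1}),\qquad \|h_t\|\le L\eta_{t-1}\|x_{t-1}\|.
$$

The vector $\nu_t$ is orthogonal in mean square to everything determined by the history through step $t-1$, including $x_{t-1}$, $h_t$ and the earlier $\nu_s$. When $p=1$, we have $r_t=0$ for $t\ge1$, and so for $t\ge2$,

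$$
x_t=(1-\lambda_t)x_{t-1}+\lambda_t(y_t-y_{t-\tau}). \tag{7}
$$

### B.1 The Learning Rate Must Be Restricted

*Proof of Theorem 2.* (a) Unselected coordinates have $x_t=y_t$, and $y_t=x_{t-1}+h_t+\nu_t$. Hence

$$\|x_t\|^2\ge(1-p)\|y_t\|^2\ge(1-p)\,\eta_{t-1}^2\|\zeta_i^{t-1}-\zeta_j^{t-1}\|^2 ,$$

and the claim follows.

(b) Take $N=1$, $f(w)=w^2/2$, $\tau=1$, zero initial data, and independent uniform signs $\zeta_i^t$. Let $\eta_t=2$ for even $t$ and $\eta_t=1$ for odd $t$. For $t\ge1$, let $\lambda_t=1/(4t)$ for even $t$ and $\lambda_t=1/(4t^2)$ for odd $t$. By linearity all iterates have mean zero, so $D^t=0$ and Eq. (3) holds. If $p<1$, part (a) rules out consensus.

Let $p=1$. Here $y_t=\nu_t$ for even $t\ge2$, and $y_t=\nu_t-x_{t-1}$ for odd $t$. Put $\phi_t=\mathbb E[x_t\nu_1]/\|\nu_1\|^2$. Then $\phi_1=1/4$, and Eq. (7) gives $\phi_2=3/32$ and

$$
\phi_t=\begin{cases}(1-2\lambda_t)\,\phi_{t-1},&t\ge3\text{ odd},\\ (1-\lambda_t)\,\phi_{t-1}+\lambda_t\phi_{t-2},&t\ge4\text{ even}.\end{cases}
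$$

All $\phi_t$ are positive. For even $t\ge4$ we have $\phi_{t-2}\ge\phi_{t-1}$, so $\phi_t\ge\phi_{t-1}$. By Cauchy–Schwarz, for all $t\ge2$,

$$
\frac{\|x_t\|}{\|\nu_1\|}\ge\phi_t\ge\frac3{32}\prod_{s\ge3\text{ odd}}\Big(1-\frac1{2s^2}\Big)>0 .\qquad∎
$$

### B.2 Full Averaging Tolerates Constant Learning Rates

*Proof of Theorem 3.* Since $\eta_t$ is bounded, Eq. (5) gives $\|y_t\|=O(M_t)$.

(a) Put $Y_t=\sum_{k=0}^{\tau-1}y_{t-k}$ and $z_t=x_t-\lambda_tY_t$. As $y_t-y_{t-\tau}=Y_t-Y_{t-1}$, Eq. (7) becomes

$$
z_t=(1-\lambda_t)z_{t-1}+c_tY_{t-1},\qquad c_t=\lambda_{t-1}-\lambda_t-\lambda_{t-1}\lambda_t .
$$

The assumptions give $\sum_t|c_t|<\infty$, so the tails $R_t=\sum_{s>t}|c_s|\,\|Y_{s-1}\|/M_s$ tend to zero. The sequence $a_t=\|z_t\|/M_t+R_t$ satisfies $a_t\le(1-\lambda_t)a_{t-1}+\lambda_tR_{t-1}$. Lemma 1 with $W_t=1$ gives $a_t\to0$. Thus $\|x_t\|\le\|z_t\|+\lambda_t\|Y_t\|=o(M_t)$, and Step 4 applies.

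(b) Let $\theta=2L\limsup_t\eta_t<1$. Starting from $V_\tau=V'_\tau=0$, define

$$V_t=(1-\lambda_t)V_{t-1}+\lambda_t\nu_t,\qquad V'_t=(1-\lambda_t)V'_{t-1}+\lambda_t\nu_{t-\tau}.$$

Orthogonality gives $\|V_t\|^2\le(1-\lambda_t)\|V_{t-1}\|^2+O(\lambda_t^2)$, so $\|V_t\|\to0$ by Lemma 1. Likewise $\|V'_t\|\to0$. By Eq. (7), for large $t$ the vector $z_t=x_t-V_t+V'_t$ satisfies

$$
\|z_t\|\le(1-\lambda_t)\|z_{t-1}\|+\lambda_t\big(\|x_{t-1}-x_{t-1-\tau}\|+\|h_t\|+\|h_{t-\tau}\|\big).
$$

Eq. (7) also gives $\|x_t-x_{t-1}\|=O(\lambda_tM_t)$, so $\|x_{t-1}-x_{t-1-\tau}\|=o(M_t)$. Lemma 1 with $W_t=M_t$ yields $\limsup_t\|x_t\|/M_t\le\theta$. The argument of Step 4, with $(1+\theta)/2$ in place of $1/2$, shows that $M_t$ is bounded. So $\ell=\limsup_t\|x_t\|$ is finite, and Lemma 1 with $W_t=1$ gives $\ell\le\theta\ell$. Hence $\ell=0$. ∎

### B.3 The Noise Properties Used in the Original Argument

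The calculation for [1, Thm. 2] takes $p=1$ and uses $\sup_t\|\xi_i^t\|<\infty$ and $\mathbb E[\xi_i^t\mid d_i^{t-1}]=0$. If these two properties are assumed outright, Lemma 1 gives consensus with no condition on the learning rate or the drift. Indeed, $\tilde d_i^t=d_i^t-\mathbb Ed_i^t$ then satisfies

$$\|\tilde d_i^t\|^2=(1-\lambda_t)^2\|\tilde d_i^{t-1}\|^2+O(\lambda_t^2),$$

so $\|\tilde d_i^t\|\to0$. In the homogeneous setup, $x_t=\tilde d_i^t-\tilde d_j^t$.

The second property, however, does not follow from Eq. (2). In the quadratic instance of Appendix B.1, with $p=1$ and arbitrary schedules,

$$
d_i^1=\lambda_1\hat w_i^1,\qquad \xi_i^2=\big((1-\eta_1)\lambda_1-1\big)\hat w_i^1-\eta_1\zeta_i^1 .
$$

Therefore $\mathbb E[d_i^1\xi_i^2]=-\lambda_1\eta_0^2\,(1-\lambda_1+\lambda_1\eta_1)<0$. The proof in Appendix A uses neither property.
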